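# The Price of Short Branch Lines: Parameterized Algorithms and Lower Bounds for the $b_{\max}$-Survivable Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $b_{\max}$-Survivable Network Design Problem, each business customer needs a branch line of bounded length to a node that is biconnected to the root. We study this problem with the number of customers as parameter. Suppose that costs are proportional to lengths and that all business customers have the same bound. We show that a randomized fixed-parameter algorithm which may exceed the bound by a factor $\gamma\ge1$ can achieve cost ratio $1+O(1/\gamma)$. Under the randomized Exponential Time Hypothesis, no such algorithm achieves $1+\delta/\gamma$, for some absolute constant $\delta>0$. Without exceeding any bound, we obtain randomized fixed-parameter algorithms with ratio $2+\varepsilon$ for arbitrary costs and lengths, and with ratio $1+\varepsilon$ if the cost metric has bounded doubling dimension. Exact solution is W[1]-hard, already for unit costs, unit lengths and $b_{\max}=1$.

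**Keywords:** Network Design, Biconnectivity, Parameterized Approximation, Algebraic Algorithms

## 1 Introduction

In a fiber optic access network, a business customer is often protected well enough if only a short last piece of its connection is exposed to single failures. The $b_{\max}$-Survivable Network Design Problem ($b_{\max}$-SNDP) models this compromise. Leitner, Raidl and Pferschy [17] solve it by branch-and-price. Their real-world instances have up to 2804 nodes, but only 5 to 17 customers. This raises the question whether a small number $\kappa$ of customers makes the problem tractable, as it does for Steiner trees.

We call an algorithm *fixed-parameter* if its running time is $f(\kappa)$ times a polynomial in the input size, with the accuracy and the doubling dimension fixed. All our algorithms are randomized, and all cover the prize-collecting variant. We prove the following.

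1. **Cost versus branch line length.** Let costs lie between $1$ and $\varrho$ times the lengths, and let all type-2 customers have the same bound. If branch lines may be $\gamma>1$ times too long, a fixed-parameter algorithm achieves cost ratio $(1+\varepsilon)(1+4\varrho/(\gamma-1))$ (Theorem 8). Under the randomized Exponential Time Hypothesis (ETH), ratio $1+\delta/\gamma$ is impossible for every $\gamma\ge1$, even when $\varrho=1$ (Theorem 11). For constant $\varrho$, the best ratio is therefore $1+\Theta(1/\gamma)$.

2. **Strict bounds.** There is a fixed-parameter $(2+\varepsilon)$-approximation for arbitrary costs, lengths and bounds (Theorem 7). If the cost metric has bounded doubling dimension, there is a fixed-parameter $(1+\varepsilon)$-approximation (Theorem 9). By the case $\gamma=1$ above, such a scheme does not exist for general graphs under the randomized ETH.

3. **Exact solution.** For polynomially bounded integer costs and prizes, the problem can be solved in time $2^{O(\kappa)}n^{|C_2|+O(1)}$, where $n$ is the number of nodes and $C_2$ the set of type-2 customers (Theorem 5). It is W[1]-hard, and time $f(\kappa)n^{o(\kappa/\log\kappa)}$ is impossible under ETH (Theorem 11).

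The difficulty lies in the free choice of the nodes at which branch lines leave the redundant part of the network. Our main tool, Theorem 4, shows that it suffices to know these nodes roughly. Given guesses for them, one can find a feasible network that exceeds the optimum by at most twice the total distance from the guesses to the true nodes.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 proves the main tool, and Section 5 derives the algorithms from it. Section 6 contains the lower bounds, and Section 7 lists what remains open.

## 2 Problem Definition

We are given a simple undirected graph $G=(V,E)$ with $n$ nodes and a root $r$ that represents the existing infrastructure. Each edge has a cost $c_e\ge0$ and a length $l_e\ge0$. The customers $C=C_1\cup C_2\subseteq V\setminus\{r\}$ are of type 1 or type 2, and $\kappa=|C|$. Each customer has a prize $p_k\in[0,\infty]$, and each $k\in C_2$ has a bound $b_{\max}(k)\ge0$. We write $\operatorname{dist}$ for distances in $G$ with respect to *costs*. The set $\mathcal B(k)$ consists of the nodes reachable from $k$ by a path of *length* at most $b_{\max}(k)$.

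For a subgraph $H$ containing $r$, let $R(H)$ consist of $r$ and all nodes that lie on a cycle of $H$ through $r$. A *solution* is a pair $(H,S)$ with $S\subseteq C$ such that:

- every $k\in S$ is connected to $r$ in $H$;
- every $k\in S\cap C_2$ has a path of length at most $b_{\max}(k)$ in $H$ to $R(H)$.

We minimize
$$o(H,S)=c(H)+\sum_{k\in C\setminus S}p_k,$$
and assume that the optimum $\mathrm{OPT}$ is finite. This is the Strategic Simulation Task of [17], and infinite prizes give its Operative Planning Task. The definition in [17] assumes $r\notin\mathcal B(k)$, while the experiments there admit $r$ as a branch node. Our definition covers both conventions.

The set $R(H)$ consists of $r$ and those blocks of $H$ that contain $r$ and are not single edges. Hence, for $k$ in the component of $r$, all paths from $k$ to $R(H)$ enter $R(H)$ at the same node $j_H(k)$. We call it the *branch node* of $k$. Every path from $k$ to $r$ in $H$ contains it.

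For $u\in V$ and $\emptyset\ne X\subseteq C$, let $g(u,X)$ be the least cost of a tree that contains $u$ and $X$ and in which each $k\in X\cap C_2$ is within length $b_{\max}(k)$ of $u$.

For integer costs at most $W$, all values $g(u,X)$ and corresponding trees can be computed in time $3^\kappa\operatorname{poly}(n,W)$, following Dreyfus and Wagner [7]. Define the *slack* of a tree rooted at $u$ as the minimum, over $k\in X\cap C_2$, of $b_{\max}(k)$ minus the length from $u$ to $k$. For each $u$, $X$ and cost limit, tabulate the largest slack. Joining two trees at $u$ adds their costs and takes the smaller slack. Extending a tree by an edge $e$ adds $c_e$ and subtracts $l_e$. Finally, $g(u,X)$ is the least cost limit with nonnegative slack.

## 3 Related Work

The problem goes back to Bachhiesl et al. [1]. Exact methods rest on flow and cut formulations, and on the connection formulations of [17]. For $b_{\max}=0$, Chimani et al. [5] give orientation-based models, and Fleischer, Jain and Williamson [9] give a polynomial 2-approximation when all customers must be served. With positive bounds, the problem contains the length-constrained Steiner tree problem; see Chekuri and Jain [4] for recent work on the latter. We know of no earlier parameterized analysis of $b_{\max}$-SNDP.

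The closest parameterized results concern prescribed terminals. Steiner tree is fixed-parameter tractable in their number [7, 20]. Bansal, Cheriyan, Grout and Ibrahimpur [2] treat 2-connected Steiner subgraphs with a constant number of terminals. They obtain a randomized polynomial algorithm for unit costs and a randomized approximation scheme for general costs, with exponents that grow with the number of terminals.

Feldmann, Mukherjee and van Leeuwen [8] use the number of solution edges as parameter. They show that, for small requirements, minimal solutions split into trees at the terminals. Work on connectivity augmentation is likewise parameterized by the number of added edges [14, 15, 21]. Our parameter does not bound the number of edges.

We borrow several techniques:

- Cancellation in characteristic two by reversing closed subwalks is due to Björklund, Husfeldt and Taslaman [3], who use it to find a shortest cycle through given elements.
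- Labels whose squares vanish come from Koutis [16], and counting tree-shaped walks from Nederlof [20].
- Buying a tree and then augmenting it is the strategy of Frederickson and JáJá [10].
- The counting argument in Theorem 8 resembles those used for shallow-light trees [13].

The additional step here is to let a walk reach a guessed node by a detour that need not be redundant, while the cancellation certifies exactly those nodes on which something else depends.

## 4 The Anchored Ear Formulation for $b_{\max}$-SNDP

Let nodes $a_1,\dots,a_q\in V$, called *anchors*, be given. An *anchoring* of a solution $(H,S)$ consists of a set $I\subseteq\{1,\dots,q\}$ and nodes $j_i\in R(H)$, $i\in I$, with the following property. Every $k\in S\cap C_2$ has a path of length at most $b_{\max}(k)$ in $H$ to $\{r\}\cup\{j_i:i\in I\}$. Let
$$\mu=\min\Big\{o(H,S)+2\sum_{i\in I}\operatorname{dist}(a_i,j_i)\Big\},\tag{1}$$
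where the minimum runs over all solutions and their anchorings. We assume that $\mu$ is finite, and our goal is a solution with objective value at most $\mu$. Until the end of the section, costs and finite prizes are integers bounded by $W\ge1$.

### 4.1 Ear Systems

We first split the root. Add a node $r'$. Replace each edge $e=rv$ by a new node $w_e$, an edge $w_ev$ of cost $c_e$, and edges $rw_e$ and $r'w_e$ of cost zero. The resulting graph $G'=(V',E')$ has at most $2n$ nodes. The nodes in $V\cup\{r'\}$ are called *proper*.

A *step* of a walk is one traversal of an edge. Walks may repeat nodes and edges freely. Let $W_0$ be an artificial walk with a single step, along an edge $rr'$ that does not belong to $G'$.

An *ear system* consists of:

1. a set $I\subseteq\{1,\dots,q\}$ and, for each $i\in I$, a walk $W_i$ in $G'$ with one marked position at which it visits $a_i$;
2. a family of disjoint nonempty subsets of $C$, called *clusters*, which covers all customers of infinite prize;
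3. a *seat* for each *item*.

The items are the clusters and the symbols $(i,1)$ and $(i,2)$ for $i\in I$. A seat consists of a step of some walk $W_h$, $h\in I\cup\{0\}$, and a proper end node of that step. Several items may share a seat. We impose two conditions:

- The items $(i,1)$ and $(i,2)$ are seated on walks with index smaller than $i$. The walk $W_i$ starts at the seat node of $(i,1)$ and ends at the seat node of $(i,2)$.
- A cluster $X$ has a seat node $u\in V$ with $g(u,X)<\infty$.

The *price* of the system is the sum of the costs of all steps of the walks $W_i$, $i\in I$, the values $g(u,X)$ of its clusters, and the prizes of the customers in no cluster. Put $M=6nq+1$. The *weight* of the system is $M$ times its price plus the number of these steps.

Each system has a monomial. A step of $W_i$, $i\in I$, along an edge $e$ contributes a variable $x_{i,e}$. An item $\lambda$ seated at node $u$ on a step of $W_h$ along $e$ contributes a variable $z_{\lambda,h,e,u}$. Let $P_d$ be the sum, over $\mathrm{GF}(2)$, of the monomials of all systems of weight $d$. This sum is finite.

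The variables occurring in a monomial *describe* a pair $(H,S)$. Here $S$ is the union of the clusters. The graph $H$ consists of the edges of $G$ used by the walks, with $w_ev$ standing for $e=rv$, together with an optimal tree for each $g(u,X)$. Clearly $o(H,S)$ is at most the price.

### 4.2 Analyzing the Surviving Monomials

**Lemma 1** *Every monomial with nonzero coefficient in $P_d$ describes a solution of objective value at most $\lfloor d/M\rfloor$.*

**Proof** Fix such a monomial, and let $U\subseteq G'$ be the union of the edges of its $x$-variables. We claim that every seat node $u\notin\{r,r'\}$ has two paths in $U$, one to $r$ and one to $r'$, that share only $u$.

Suppose not. By Menger's theorem there is a node $v\ne u$ such that the component $B$ of $U-v$ containing $u$ contains neither $r$ nor $r'$. Let $h$ be the smallest index for which an item is seated on $W_h$ at a node of $B$, and fix such an item $\lambda$. Then $h\ge1$. The choices of $v$, $B$, $h$ and $\lambda$ depend only on the monomial.

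Consider any system with this monomial. The two ends of $W_h$ are seat nodes on walks with smaller index, so they lie outside $B$. The walk can enter and leave $B$ only through $v$. Hence the step carrying $\lambda$ belongs to a unique subwalk that starts and ends at $v$ and has all its inner nodes in $B$.

Reverse this subwalk. Every seat on it moves with its step, and the mark moves along if it is at an inner position of the subwalk. All seat nodes and both ends of $W_h$ stay the same. We therefore obtain an ear system with the same monomial and weight, and repeating the operation restores the original system.

The operation has no fixed point. The step carrying $\lambda$ changes its place unless it is the middle step of the subwalk. In that case it is now traversed in the opposite direction, so the walk has changed. Thus the systems with this monomial cancel in pairs, a contradiction.

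The two paths of the claim end in edges $w_er$ and $w_fr'$ with $e\ne f$. They correspond to a cycle through $u$ and $r$ in $H$. Hence the seat node of every cluster lies in $R(H)$, and the trees of the clusters make $(H,S)$ a solution. Its objective value is an integer not exceeding $d/M$. ∎

**Lemma 2** *There is a $d<M(\mu+1)$ with $P_d\ne0$.*

**Proof** Take a solution $(H,S)$ and an anchoring that attain (1). We grow a subgraph $K$ of $H$, starting from $\{r\}$, and process the indices of the anchoring in increasing order.

If $j_i$ already belongs to $K$, discard $i$. Otherwise, take a cycle of $H$ through $j_i$ and $r$, and follow it from $j_i$ in both directions until it first meets $K$. This gives an ear $A_i$, which we add to $K$. Its two ends are distinct unless both equal $r$. Transfer $A_i$ to $G'$, and in the latter case replace one end by $r'$. Then $A_i$ is a path with distinct ends, and different ears correspond to disjoint sets of edges of $H$.

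In the end $K$ contains $r$ and all nodes $j_i$. Take a shortest-path forest of $H$ from $V(K)$ with respect to lengths. Each of its trees contains exactly one node $u$ of $K$, so the forest uses no edge of $K$. Let $X_u$ be the set of customers of $S$ in the tree of $u$. The nonempty sets $X_u$ are our clusters. By the definition of an anchoring, their trees respect all bounds. Therefore
$$c(K)+\sum_u g(u,X_u)\le c(H).$$

For each retained index $i$, let $Q_i$ be a cheapest path in $G'$ from $a_i$ to $A_i$ that meets $A_i$ only in its last node. Since $j_i$ lies on $A_i$, we have $c(Q_i)\le\operatorname{dist}(a_i,j_i)$. Let $W_i$ follow $A_i$ and make one round trip along $Q_i$. This walk visits $a_i$ exactly once and has fewer than $6n$ steps.

It remains to seat the ends of the ears and the clusters. Items at $r$ or $r'$ are seated on $W_0$. Any other node $u$ of $K$ is an inner node of a unique ear $A_h$, and we seat its items on a step of $W_h$ along an edge of $A_h$ at $u$. The result is an ear system of price at most $\mu$ with fewer than $M$ steps.

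No other system has the same monomial. The monomial determines the clusters, the ends of each walk, and how often each walk uses each edge. The graph $A_i\cup Q_i$ is a tree, so only one walk between the prescribed ends uses the edges of $A_i$ once and those of $Q_i$ twice. The mark is then determined. Each seat is determined as well, because its edge is traversed only once by its walk. The coefficient of the monomial is thus $1$. ∎

### 4.3 Evaluating the Polynomials

Let $D=M\big((|E|+\kappa+2qn)W+1\big)$. Then $D\ge M(\mu+1)$.

**Lemma 3** *Given values for all variables in a field $\mathbb F$ of characteristic two, $P_0,\dots,P_D$ can be evaluated with $2^{O(\kappa+q)}\operatorname{poly}(n,W)$ field operations.*

**Proof** Introduce labels $t_k$ for $k\in C$ and $y_{i,1},y_{i,2}$ for $1\le i\le q$, and a further variable $\xi$. We compute in the commutative algebra over $\mathbb F$ in which the square of every label and $\xi^{D+1}$ are zero. One multiplication takes $O(3^{\kappa+2q}D^2)$ operations. Write $t_X=\prod_{k\in X}t_k$.

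Define, in order of decreasing first index,
$$\Phi_{h,e}=\prod_{u}\Big[\prod_X\big(1+z_{X,h,e,u}\,\xi^{Mg(u,X)}t_X\big)\prod_{i>h}\prod_{s=1}^{2}\big(1+z_{(i,s),h,e,u}\,y_{i,s}F_i(u)\big)\Big],\tag{2}$$
$$F_i(u)=[u=a_i]+\sum_{e=uv\in E'}\xi^{Mc_e+1}\,x_{i,e}\,\Phi_{i,e}\,F_i(v).\tag{3}$$
In (2), $u$ runs over the proper end nodes of $e$, and $X$ over the sets that may be seated at $u$. Every summand of the sum in (3) is divisible by $\xi$, so $D+1$ rounds of substitution determine $F_i$.

The element $\Phi_{h,e}$ enumerates the ways to seat items on one step. The element $F_i(u)$ enumerates the walks from $u$ to $a_i$, together with everything seated on them, recursively. Put
$$Z=\Phi_{0,rr'}\prod_{i=1}^q(1+y_{i,1}y_{i,2})\prod_{k:\,p_k<\infty}(1+\xi^{Mp_k}t_k),$$
and consider the terms of $Z$ that contain every label.

In such a term, each customer lies in exactly one cluster or pays its prize. Each index $i$ is either skipped through the factor $y_{i,1}y_{i,2}$, or contributes exactly two walks ending at $a_i$, one for $(i,1)$ and one for $(i,2)$. Joining the first walk to the reverse of the second gives $W_i$ with its mark. Conversely, cutting every $W_i$ at its mark recovers the term.

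These terms thus correspond bijectively to the ear systems of weight at most $D$. The coefficient of $\xi^d$ times the product of all labels in $Z$ is $P_d$. ∎

**Theorem 4** *Let anchors $a_1,\dots,a_q$ be given, and let $\mu$ in (1) be finite. With probability at least $2/3$, one can find:*

*(a) a solution of objective value at most $\mu$ in time $2^{O(\kappa+q)}\operatorname{poly}(n,W)$, if costs and finite prizes are integers bounded by $W$;*

*(b) a solution of objective value at most $(1+\varepsilon)\mu$ in time $2^{O(\kappa+q)}\operatorname{poly}(n,1/\varepsilon)$, for arbitrary rational costs and prizes.*

Here and below, we omit factors polynomial in the encoding length of the numbers.

**Proof** (a) By random evaluation, find the least $d\le D$ with $P_d\ne0$. Then go through the variables one by one, and set a variable to zero permanently whenever $P_d$ remains nonzero. Afterwards, every remaining monomial contains all remaining variables. These variables therefore describe a solution, and its value is at most $\mu$ by Lemmas 1 and 2.

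There are $2^{\kappa}\operatorname{poly}(n,q,W)$ tests, each on a polynomial of degree at most $D+\kappa+2q$. Choose a field of characteristic two whose size is at least three times the product of these two numbers. By the Schwartz–Zippel lemma, all tests are correct with probability at least $2/3$. We check the output and discard it if it is not a solution.

(b) Fix a solution, an anchoring and cheapest paths that attain (1). Let $w\le\mu$ be the largest edge cost or paid prize occurring in them. We try all candidates for $w$.

Delete the edges that cost more than $w$, and make all larger prizes infinite. If $w>0$, round the remaining costs and prizes down to multiples of $\varepsilon w/(|E|+\kappa)$. This does not increase $\mu$, and after scaling, (a) applies with $W\le(|E|+\kappa)/\varepsilon$. Undoing the rounding adds at most $\varepsilon w$ to the value of the solution found. ∎

We never output an infeasible network. If Theorem 4 is applied several times and the best result is kept, only one suitable run needs to succeed.

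## 5 Choosing the Anchors

In this section we use one anchor $a_k$ for each $k\in C_2$. Every solution $(H,S)$ has the *standard anchoring*, given by $I=S\cap C_2$ and $j_k=j_H(k)$. All algorithms succeed with probability at least $2/3$.

### 5.1 Exact Solution

**Theorem 5** *If costs and finite prizes are integers bounded by $W$, an optimal solution can be found in time*
$$2^{O(\kappa)}\prod_{k\in C_2}|\mathcal B(k)|\cdot\operatorname{poly}(n,W).$$

**Proof** Apply Theorem 4(a) to every choice of anchors $a_k\in\mathcal B(k)$. One choice contains the branch nodes of an optimal solution, and for it $\mu=\mathrm{OPT}$. ∎

For positive lengths and $b_{\max}=0$, the product equals one. Section 6 shows that, in general, it cannot be avoided.

### 5.2 Arbitrary Costs and Lengths

We first consider the task of upgrading a network in which every customer already has a simple connection.

**Lemma 6** *Suppose that every customer is connected to $r$ by edges of cost zero. Then $\mu=\mathrm{OPT}$ for the anchors $a_k=k$.*

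**Proof** Take an optimal solution $(H,S)$ and add all edges of cost zero to $H$. The pair remains an optimal solution. For $k\in S\cap C_2$, the graph $H$ now contains a path of cost zero from $k$ to $r$, and this path contains $j_H(k)$. All distances in the standard anchoring are therefore zero. ∎

**Theorem 7** *For arbitrary costs, lengths, bounds and prizes, a solution of value at most $(2+\varepsilon)\mathrm{OPT}$ can be found in time $2^{O(\kappa)}\operatorname{poly}(n,1/\varepsilon)$.*

**Proof** For each $S\subseteq C$, compute a cheapest tree $T$ containing $S\cup\{r\}$ by [7]. Form the instance with customer set $S$, infinite prizes, and cost zero on the edges of $T$. Apply Theorem 4(b) with $a_k=k$, and add $T$ to the result.

Let $(H,S)$ be optimal for the original instance. For this $S$ we have $c(T)\le c(H)$, and the modified instance has optimum at most $c(H)$. By Lemma 6, the edges bought outside $T$ cost at most $(1+\varepsilon)c(H)$. The prizes paid are those paid by $(H,S)$. ∎

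### 5.3 Longer Branch Lines

We call $(H,S)$ *$\gamma$-feasible* if it is a solution after all bounds are multiplied by $\gamma$. The value $\mathrm{OPT}$ still refers to the original bounds.

**Theorem 8** *Suppose that $l_e\le c_e\le\varrho\,l_e$ for all edges and that $b_{\max}(k)=b$ for all $k\in C_2$. For every $\gamma>1$, a $\gamma$-feasible pair of value at most*
$$(1+\varepsilon)\Big(1+\frac{4\varrho}{\gamma-1}\Big)\mathrm{OPT}$$
*can be found in time $2^{O(\kappa)}\operatorname{poly}(n,1/\varepsilon)$.*

**Proof** Apply Theorem 4(b) to the instance with bound $\gamma b$ and the anchors $a_k=k$. We estimate its value $\mu$.

Let $(H,S)$ be optimal for the bound $b$. Choose a maximal set $N\subseteq S\cap C_2$ such that any two nodes of $N\cup\{r\}$ are more than $(\gamma-1)b$ apart in $H$, measured by length.

By maximality, every customer in $S\cap C_2$ is within length $(\gamma-1)b$ of $N\cup\{r\}$ in $H$. It is thus within length $\gamma b$ of $r$ or of some $j_H(k)$ with $k\in N$. Hence $I=N$ and $j_k=j_H(k)$ form an anchoring for the bound $\gamma b$. Moreover, $\operatorname{dist}(k,j_k)\le\varrho b$ for each $k\in N$.

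Doubling a spanning tree of the component of $r$ gives a closed walk of length at most $2l(H)$ through $N\cup\{r\}$. Therefore $|N|(\gamma-1)b\le2l(H)\le2c(H)$, and
$$\mu\le\mathrm{OPT}+2|N|\varrho b\le\mathrm{OPT}+\frac{4\varrho}{\gamma-1}\,c(H).\qquad∎$$

Using Theorem 7 for $\gamma<2$ and $\varepsilon=1/\gamma$ otherwise, we obtain ratio $1+O(\varrho/\gamma)$ for all $\gamma\ge1$.

### 5.4 Bounded Doubling Dimension

The distance function $\operatorname{dist}$ has *doubling dimension* at most $\Delta_0$ if every ball can be covered by $2^{\Delta_0}$ balls of half its radius. This hypothesis refers to $G$, that is, to the graph after the existing infrastructure has been shrunk. It places no restriction on lengths or bounds.

**Theorem 9** *If $\operatorname{dist}$ has doubling dimension at most $\Delta_0\ge1$, then for $0<\varepsilon\le1$ a solution of value at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(2\kappa/\varepsilon)^{O(\Delta_0\kappa)}\operatorname{poly}(n)$.*

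**Proof** Let $(H,S)$ be optimal. Let $\Lambda$ be the largest value of $\operatorname{dist}(r,j_H(k))$ over $k\in S\cap C_2$, or zero if this set is empty. Then $\Lambda\le\mathrm{OPT}$, and we try all of the at most $n$ candidates for $\Lambda$.

In the ball of radius $\Lambda$ around $r$, greedily choose a maximal set $Y$ of nodes with pairwise distances greater than $\varepsilon\Lambda/(6\kappa)$. By the doubling property, $|Y|\le(2\kappa/\varepsilon)^{O(\Delta_0)}$. Apply Theorem 4(b), with accuracy $\varepsilon/3$, to every choice of anchors from $Y$.

For one choice, each anchor $a_k$ with $k\in S\cap C_2$ is within distance $\varepsilon\Lambda/(6\kappa)$ of $j_H(k)$. The standard anchoring then gives $\mu\le(1+\varepsilon/3)\mathrm{OPT}$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

## 6 Lower Bounds

A *binary constraint satisfaction problem* (CSP) has variables with finite domains. Each constraint lists the allowed pairs of values for two distinct variables. We use the following known results, in which $m$ is the number of constraints and $N$ the largest domain size.

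- **(F1)** Satisfiability is W[1]-hard with parameter $m$, since it contains Clique. Under ETH, it cannot be decided in time $f(m)N^{o(m/\log m)}$ for any computable $f$ (Marx [18]).
- **(F2)** Under ETH, there are constants $\varepsilon_0>0$ and $\Delta$ with the following property. No algorithm with running time $f(m)N^{O(1)}$ distinguishes satisfiable instances from those in which every assignment violates at least $\varepsilon_0m$ constraints, even if every variable occurs in at most $\Delta$ constraints.

Without the bound $\Delta$, (F2) is the Parameterized Inapproximability Hypothesis of Lokshtanov et al. [19], which Guruswami, Lin, Ren, Sun and Wu [11] derived from ETH. The bound follows from degree reduction by expanders, whose loss does not depend on the domain size; see Dinur [6]. For ETH itself, see [12]. Under the randomized ETH, the ETH-based statements also hold for randomized algorithms.

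Fix $\gamma\ge1$ and put $L=\lceil\gamma\rceil$. Let $\Psi$ be a CSP with $m\ge1$ constraints, in which every variable occurs in some constraint. We transform it in two stages.

**First stage.** Create one copy of a variable for each constraint in which it occurs, and transfer each constraint to its two copies. Arrange the $2m$ copies in a row so that copies of the same variable are consecutive. Close the row to a cycle through a new *root variable*, which has a single value.

Join consecutive copies of the same variable by an equality constraint. Join all other neighbors on the cycle by a constraint that allows every pair of values.

The new CSP $\Psi'$ has $3m+1$ constraints. Its constraint multigraph is a cycle with chords and is therefore biconnected. Every variable other than the root variable occurs in exactly three constraints.

**Second stage.** Create a *value node* for every variable of $\Psi'$ and each of its values. The value node of the root variable is $r$. For each constraint $\varphi$, build a *gadget* consisting of:

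- a type-2 customer $k_\varphi$ with infinite prize and $b_{\max}(k_\varphi)=1$;
- a *pair node*, adjacent to $k_\varphi$, for each pair of values allowed by $\varphi$;
- for each pair node, two paths of $L$ edges, called its *arms*, that join it to its two value nodes.

The inner nodes of all arms are new. Every edge has cost one and length one. The instance has $\kappa=3m+1$ customers and $O(\gamma mN^2)$ nodes.

**Lemma 10** *If $\Psi$ is satisfiable, then $\mathrm{OPT}\le(2L+1)\kappa$. Conversely, suppose that a $\gamma$-feasible network serving all customers costs at most $(2L+1)\kappa+\theta$. If every variable of $\Psi$ occurs in at most $\Delta$ constraints, then some assignment violates at most $6\Delta\theta$ constraints of $\Psi$.*

**Proof** A satisfying assignment of $\Psi$ extends to one of $\Psi'$. In each gadget, buy both arms of the corresponding pair node and the edge from this node to the customer. The arms form a subdivision of the constraint multigraph of $\Psi'$, so each chosen pair node lies on a cycle through $r$. This solution costs $(2L+1)\kappa$.

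Now let $H$ be a $\gamma$-feasible network that serves all customers. Every value node is at length at least $L+1>\gamma$ from $k_\varphi$. Hence some node of the gadget of $\varphi$ other than a value node lies on a cycle of $H$ through $r$. This cycle must leave the gadget, so it contains two complete arms of the gadget.

If these arms belong to different pair nodes, the cycle also uses two edges at $k_\varphi$. In any case, $H$ has at least one edge at $k_\varphi$. The gadget therefore costs at least $2L+1$. If equality holds, $H$ contains exactly the two arms of one pair node and one edge at $k_\varphi$, and both arms lie on a cycle. We call such a gadget *tight*. At most $\theta$ gadgets are not tight.

Consider a variable of $\Psi'$ other than the root variable whose three gadgets are all tight. Exactly three edges of $H$ are incident with its value nodes, and each of these edges lies on a cycle. So each of its value nodes has degree zero or at least two in $H$. The three edges must then meet in a single value node, and we assign this value to the variable. All other variables receive arbitrary values.

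A constraint of $\Psi'$ is satisfied if all gadgets at both of its variables are tight. Each gadget that is not tight affects two variables and thus at most six constraints. So at most $6\theta$ constraints of $\Psi'$ are violated.

Finally, give each variable of $\Psi$ the value of its first copy. If a constraint of $\Psi$ is violated, then either it is also violated in $\Psi'$, or one of its variables has a violated equality constraint. Each violated constraint of $\Psi'$ thus accounts for at most $\Delta$ violated constraints of $\Psi$. ∎

**Theorem 11** *There is a constant $\delta>0$ such that the following holds for every fixed $\gamma\ge1$. Consider instances with unit costs, unit lengths, infinite prizes, only type-2 customers, and $b_{\max}=1$.*

*(a) Finding a $\gamma$-feasible network of cost at most $\mathrm{OPT}$ is W[1]-hard with parameter $\kappa$. Under ETH, it cannot be done in time $f(\kappa)n^{o(\kappa/\log\kappa)}$.*

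*(b) Under ETH, no fixed-parameter algorithm finds a $\gamma$-feasible network of cost at most $(1+\delta/\gamma)\mathrm{OPT}$.*

*Under the randomized ETH, both running time bounds also hold for randomized algorithms.*

**Proof** (a) Run the supposed algorithm on the instance built from $\Psi$, within its time limit. Accept if it returns a $\gamma$-feasible network of cost at most $(2L+1)\kappa$. By Lemma 10 with $\theta=0$, this decides whether $\Psi$ is satisfiable. The claim follows from (F1) and $\kappa=3m+1$.

(b) Take $\varepsilon_0$ and $\Delta$ from (F2), and put $\delta=\varepsilon_0/(121\Delta)$. We have $2L+1\le5\gamma$ and $\kappa\le4m$. If $\Psi$ is satisfiable, the supposed algorithm therefore returns a $\gamma$-feasible network of cost at most
$$(1+\delta/\gamma)(2L+1)\kappa\le(2L+1)\kappa+20\delta m.$$
By Lemma 10, such a network yields an assignment that violates at most $120\Delta\delta m<\varepsilon_0m$ constraints. The algorithm thus distinguishes the two cases in (F2), a contradiction. ∎

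The hard instances satisfy the hypotheses of Theorem 8 with $\varrho=1$. They also satisfy the assumption $r\notin\mathcal B(k)$ of [17].

## 7 Conclusions and Future Work

Relaxing redundancy lowers construction costs, but the freedom to choose branch nodes makes the problem W[1]-hard in the number of customers. Rough knowledge of these nodes is enough to overcome the difficulty. For proportional costs and a common bound, and under the randomized ETH, this determines the best ratio of fixed-parameter algorithms as $1+\Theta(1/\gamma)$ when branch lines may be $\gamma$ times too long.

We have not determined the exact constant. In particular, for strict bounds on general graphs, the best fixed-parameter ratio is only located between $1+\delta$ and $2+\varepsilon$. We also do not know whether Theorem 9 extends to all planar graphs, or whether Theorem 4 can be derandomized. Our results are theoretical, and the algorithms have not been implemented.
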